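# DIRECTION-DEPENDENT PERTURBATION BOUNDS FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation bounds of Chen and Xiang for the P-matrix linear complementarity problem (LCP) measure a change $X$ in the data by its $p$-norm. We prove that, for every P-matrix, they remain true when this norm is replaced by $\min\{\|X\|,\,c_p\|X\|^{1/p}\|FX\|^{1-1/p}\}$. Here $c_p$ depends only on $p$, and $F$ is a specified multiple of the inverse of any nonsingular $p$-accretive matrix (symmetric if $p=2$). The exponent $1-1/p$ is best possible. For each $p>1$ there are problems on which the gain is arbitrarily large. For $p\ne2$ we also show that every nonsingular $p$-accretive matrix $M$ is a P-matrix, and we find the smallest $\gamma_p$ such that the Chen–Xiang constant of every such $M$ is at most $\gamma_p\|M^{-1}\|_p$. For $p=2$ no such factor exists.

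**Key words.** Perturbation bounds, linear complementarity problems, accretive matrices, condition numbers

**AMS subject classifications.** 90C33, 90C31, 65F35, 15A60

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$
It has exactly one solution $x(M,q)$ for each $q$ precisely when $M$ is a P-matrix, that is, when every principal minor of $M$ is positive [3].

In [2], Chen and Xiang described the sensitivity of this solution by the constant
$$\beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|,\qquad D=\operatorname{diag}(d),$$
where $\|\cdot\|$ is the $p$-norm, $1\le p\le\infty$. Their main result, which sharpens the bounds based on the constant of Mathias and Pang [12], is the following.

**LEMMA 1.1.** [2, Theorem 2.8] *Let $M$ be a P-matrix, $0\le\eta<1$, $\alpha=\beta(M)/(1-\eta)$ and $q,b\in R^n$.*

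(i) $\|x(M,q)-x(M,b)\|\le\beta(M)\|q-b\|$.

(ii) *If $\beta(M)\|A-M\|\le\eta$ and $\beta(M)\|B-M\|\le\eta$, then $A,B$ are P-matrices and*
$$\|x(A,q)-x(B,b)\|\le\alpha^2\|(-b)_+\|\,\|A-B\|+\alpha\|q-b\|.$$

It is also shown in [2] that $\beta(M)=\|M^{-1}\|$ for M-matrices and, when $p=2$, for symmetric positive definite matrices. For H-matrices with positive diagonal, $\beta(M)\le\|\tilde M^{-1}\|$, where $\tilde M$ is the comparison matrix. Later work treats extended vertical problems [14], absolute value equations [15] and residual bounds for H-matrices [5, 10]. Lipschitz bounds for a related fixed-point equation are obtained in [8] from a strict bound on a logarithmic norm.

The constant in Lemma 1.1(i) cannot be lowered (see Lemma 2.1). The lemma nevertheless has two weaknesses. It charges every perturbation as if it pointed in the worst direction. Moreover, $\beta(M)$ is a maximum over all principal submatrices, and its substitute $\|\tilde M^{-1}\|$ can be too large by any factor. We address both points by means of accretive matrices.

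Let $1/p+1/p'=1$. A matrix $G$ is *$p$-accretive* if $\|u+tGu\|\ge\|u\|$ for all $u\in R^n$ and $t\ge0$. Equivalently, the logarithmic norm of $-G$ is nonpositive. The condition
$$G_{ii}\ge\frac1{p'}\sum_{k\ne i}|G_{ik}|+\frac1p\sum_{k\ne i}|G_{ki}|,\qquad i=1,\dots,n,\tag{1.1}$$
is sufficient, and for $p=1,\infty$ it is also necessary. We call $G$ a *reference matrix* if it is nonsingular and $p$-accretive and, in the case $p=2$, also symmetric. For any $M$ and all large $\lambda$, examples are $M+\lambda I$ if $p\neq2$, and $(M+M^T)/2+\lambda I$ if $p=2$.

Fix a P-matrix $M$, a number $\beta\ge\beta(M)$ and a reference matrix $G$. For a vector or matrix $X$ define
$$[X]=\min\big\{\|X\|,\ c_p\|X\|^{1/p}\|FX\|^{1/p'}\big\},\qquad F=\big(\|M-G\|+\beta^{-1}\big)G^{-1},\tag{1.2}$$
where
$$c_1=c_2=1,\qquad c_\infty=2,\qquad c_p=\frac{10p}{|p-2|}\quad\text{otherwise}.$$
Our main result, Theorem 2.7, says that $[\cdot]$ may replace the norm of every data term in Lemma 1.1. With $\alpha=\beta/(1-\eta)$,
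$$\|x(M,q)-x(M,b)\|\le\beta\,[q-b]\tag{1.3}$$
and
$$\|x(A,q)-x(B,b)\|\le\alpha^2[(-b)_+]\,[A-B]+\alpha\,[q-b]\tag{1.4}$$
for all $A,B\in\mathcal M:=\{A\mid\beta[A-M]\le\eta\}$. The main features of these bounds are as follows.

- Since $[X]\le\|X\|$, the choice $\beta=\beta(M)$ recovers Lemma 1.1, and for $p=1$ the two results coincide. For $p>1$, (1.3) can be smaller by a factor of order $n^{1/p'}$, even for a symmetric M-matrix. The exponent $1/p'$ cannot be raised (Example 4.1).

- If $p\ne2$ and $M$ is nonsingular and $p$-accretive, then $M$ is a P-matrix and
$$\|M^{-1}\|\le\beta(M)\le\gamma_p\|M^{-1}\|,\qquad\gamma_p=1+\frac1{\mu_p^2},\qquad\mu_p=\max_{0\le t\le1}\frac{|t^{p-1}-t|}{1+t^p},\tag{1.5}$$
with $\mu_1=\mu_\infty=1$. The factor $\gamma_p$ is optimal for every $p\ne2$. For instance, $\gamma_1=\gamma_\infty=2$ and $\gamma_4=9$.

- If $M$ is an H-matrix with positive diagonal, then in a suitably weighted maximum norm $2\|M^{-1}\|$ can replace $\|\tilde M^{-1}\|$, and it is within a factor two of the exact constant.

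The estimates for $p=1,2,\infty$ rest on classical ideas: the energy estimate and the maximum principle for obstacle problems [9], and a property of diagonally dominant matrices familiar from block LU factorization [6]. The substance of the paper lies in the remaining values of $p$, for which we know no earlier form of (1.3)–(1.5). The number $\mu_p$ occurs in the work of Martín, Merí and Popov [11] on the numerical index of real $L_p$. We borrow from them the idea of rescaling part of a test vector and playing the powers $t$ and $t^{p-1}$ against each other. Our test vectors are built from a resolvent.

We use the following notation. We write $q_+=\max(q,0)$, $e=(1,\dots,1)^T$, $e_1=(1,0,\dots,0)^T$ and $N=\{1,\dots,n\}$. The comparison matrix has entries $\tilde M_{ii}=M_{ii}$ and $\tilde M_{ik}=-|M_{ik}|$ for $i\ne k$. The letter $D$ always denotes $\operatorname{diag}(d)$ with $d\in[0,1]^n$, and
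$$T_D(A)=(I-D+DA)^{-1}D.$$
For $J\subseteq N$, $T_J$ is $M_{JJ}^{-1}$ padded with zeros to size $n\times n$, and $T_\emptyset=0$. Powers with exponent zero equal $1$.

## 2. A smaller measure of perturbations for the P-matrix LCP

We start from two known facts. First, $A$ is a P-matrix if and only if $I-D+DA$ is nonsingular for all $D$ [4]. Second, if $A,B$ are P-matrices, then for some $D$
$$x(B,b)-x(A,q)=T_D(A)\big((A-B)x(B,b)+q-b\big);\tag{2.1}$$
see [2, (2.2)].

The next lemma reduces $T_D(M)$ to principal submatrices. Reductions of this kind are known [7, 15], and the determinantal weights are analogous to those in [1].

**LEMMA 2.1.** *Let $M$ be a P-matrix.*

(i) *Each $T_D(M)$ is a convex combination of the matrices $T_J$, and $\beta(M)=\max_J\|T_J\|$.*

(ii) *For each $J\subseteq N$ and $r\in R^n$ there is a $q$ with $x(M,q)-x(M,q+r)=T_Jr$.*

*Proof.* (i) Let $\pi(d)=\det(I-D+DM)$. The $i$th rows of $I-D+DM$ and of $D$ are affine functions of $d_i$ alone. By Cramer's rule, $\pi(d)$ and $\pi(d)T_D(M)$ are therefore affine in each $d_i$. At the indicator vector of $J$ they equal $\det M_{JJ}$ and $(\det M_{JJ})T_J$. Interpolation from the vertices of the cube gives
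$$T_D(M)=\frac{\sum_J\lambda_JT_J}{\sum_J\lambda_J},\qquad\lambda_J=\det M_{JJ}\prod_{i\in J}d_i\prod_{i\notin J}(1-d_i)\ge0.$$

(ii) Let $x$ and $w$ be $\tau$ times the indicator vectors of $J$ and $N\setminus J$, and put $q=w-Mx$. For large $\tau$, the solutions for $q$ and $q+r$ are $x$ and $x-T_Jr$. □

We now turn to accretive matrices. The definition says that $\|(I+tG)^{-1}\|\le1$ for all $t\ge0$. Hence $G$ is $p$-accretive if and only if $G^T$ is $p'$-accretive. For $p=1,\infty$, the equivalence with (1.1) is the standard formula for the logarithmic norm [13].

For $1<p<\infty$ put $\varphi(u)_i=|u_i|^{p-1}\operatorname{sgn}u_i$, so that
$$u^T\varphi(u)=\|u\|^p,\qquad|v^T\varphi(u)|\le\|v\|\,\|u\|^{p-1}.$$
The convex function $t\mapsto\|u+tGu\|^p$ has derivative $p(Gu)^T\varphi(u)$ at $0$. Thus $G$ is $p$-accretive exactly when
$$(Gu)^T\varphi(u)\ge0\qquad\text{for all }u\in R^n.\tag{2.2}$$
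Young's inequality $|u_i|^{p-1}|u_k|\le|u_i|^p/p'+|u_k|^p/p$ shows that (1.1) implies (2.2).

The next three lemmas concern a vector $x$ that vanishes outside a set $J$. They extract information about all of $Ax$ from its part $(Ax)_J$.

**LEMMA 2.2.** *If $A$ is $1$-accretive and $x$ vanishes outside $J$, then $\|Ax\|_1\le2\|(Ax)_J\|_1$.*

*Proof.* By (1.1) with $p=1$,
$$\sum_{i\notin J}|(Ax)_i|\le\sum_{k\in J}|x_k|\sum_{i\notin J}|A_{ik}|\le\sum_{k\in J}|x_k|\Big(A_{kk}-\sum_{i\in J,\,i\ne k}|A_{ik}|\Big)\le\|(Ax)_J\|_1.\qquad\square$$

**LEMMA 2.3.** *Let $1<p<\infty$, let $A$ be $p$-accretive, and let $x$ vanish outside $J$. Write $Ax=f+z$, where $f$ vanishes outside $J$ and $z$ vanishes on $J$. Put*
$$y=(I+A)^{-1}x,\qquad w=x-y=Ay,\qquad a=-z^T\varphi(y).$$
*Then for every real $\tau$,*
$$|\tau|^{p-1}\operatorname{sgn}(\tau)\,a\le(f+\tau w)^T\varphi(x+\tau y).\tag{2.3}$$
*In particular,*
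$$\|w\|^p\le\|f\|\,\|w\|^{p-1}+a.\tag{2.4}$$

*Proof.* Let $u=x+\tau y$, so that $Au=f+z+\tau w$. Outside $J$ we have $u=\tau y$, and so $z^T\varphi(u)=-|\tau|^{p-1}\operatorname{sgn}(\tau)\,a$. Now (2.2) gives (2.3). For $\tau=-1$ we have $u=w$, which gives (2.4). □

The vector $z$ may be very large, but it enters (2.3) only through the number $a$. When $p\ne2$, two values of $\tau$ suffice to control this number.

**LEMMA 2.4.** *In the setting of Lemma 2.3, let $p\ne2$ and $\omega=|p-2|/p$. Then*
$$\|w\|\le\frac5\omega\,\|f\|^{1/p}\|x\|^{1/p'}.$$

*Proof.* Put $\epsilon=\|f\|\,\|x\|^{p-1}$ and $h=w^T\varphi(x)$. Accretivity gives $\|y\|\le\|x\|$. Hence $\|w\|\le2\|x\|$ and
$$f^T\varphi(x+\tau y)\le(1+|\tau|)^{p-1}\epsilon.$$
For $\tau>-1$ we have $x+\tau y=(1+\tau)(x-sw)$ with $s=\tau/(1+\tau)$. Monotonicity of $\varphi$ gives $s\,w^T\varphi(x-sw)\le sh$. As $s$ and $\tau$ have the same sign,
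$$\tau\,w^T\varphi(x+\tau y)\le\tau(1+\tau)^{p-1}h.$$
Use (2.3) with $\tau=\sigma>0$ and with $\tau=-\rho\in(-1,0)$. We obtain
$$\sigma^{p-1}a\le(1+\sigma)^{p-1}(\epsilon+\sigma h),\qquad\rho(1-\rho)^{p-1}h\le(1+\rho)^{p-1}\epsilon+\rho^{p-1}a.$$
Eliminating $h$ yields
$$(1-\theta)\,a\le\Big(\frac{1+\sigma}\sigma\Big)^{p-1}\Big(1+\frac\sigma\rho\Big(\frac{1+\rho}{1-\rho}\Big)^{p-1}\Big)\epsilon,\qquad\theta=\Big(\frac\rho\sigma\Big)^{p-2}\Big(\frac{1+\sigma}{1-\rho}\Big)^{p-1}.\tag{2.5}$$
Below we use $0<\omega<1$, the inequality $\ln\frac{1+\sigma}{1-\rho}\le\sigma+\frac\rho{1-\rho}$, and the consequence $\|w\|^p\le2^{p-1}\epsilon+a$ of (2.4).

Suppose $p>2$, and take $\sigma=\omega/2$, $\rho=\omega/8$. Then $\ln\frac{1+\sigma}{1-\rho}\le9\omega/14\le\omega\ln2$, so
$$\theta\le4^{-p\omega}\,2^{(p-1)\omega}\le8^{-\omega}\le1-\tfrac78\omega,$$
where the last step is by convexity. Also $(1+\sigma)/\sigma\le3/\omega$ and $(1+\rho)/(1-\rho)\le9/7$. Hence (2.5) gives
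$$\|w\|^p\le\Big(2^{p-1}+\tfrac87\,3^{p-1}+\tfrac{32}7\big(\tfrac{27}7\big)^{p-1}\Big)\omega^{-p}\epsilon.$$
The sum in parentheses, divided by $5^{p-1}$, decreases in $p$ and equals $226/49<5$ at $p=2$.

Suppose $p<2$, and take $\sigma=\omega/8$, $\rho=\omega/2$. Then $\ln\frac{1+\sigma}{1-\rho}\le9\omega/8\le\omega\ln4$, so
$$\theta\le4^{-p\omega}\,4^{(p-1)\omega}=4^{-\omega}\le1-\tfrac34\omega.$$
Also $(1+\sigma)/\sigma\le9/\omega$ and $\big(\frac{1+\rho}{1-\rho}\big)^{p-1}\le3$. Hence
$$\|w\|^p\le\Big(2^{p-1}+\tfrac73\,9^{p-1}\Big)\omega^{-p}\epsilon.$$
This sum, divided by $5^{p-1}$, is convex in $p$ and equals $10/3$ at $p=1$ and $23/5$ at $p=2$.

In both cases $\|w\|^p\le(5/\omega)^p\epsilon$. □

We first apply these lemmas to the constant $\beta(M)$. Here the two values of $\tau$ can be chosen so that nothing is lost.

**THEOREM 2.5.** *Let $1\le p\le\infty$, $p\ne2$. Every nonsingular $p$-accretive matrix $M$ is a P-matrix, and*
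$$\|M^{-1}\|\le\beta(M)\le\gamma_p\|M^{-1}\|.$$
*No smaller factor than $\gamma_p$ is valid, even for $n=2$.*

*Proof.* We first show that every $M_{JJ}$ is nonsingular and
$$\|M_{JJ}^{-1}\|\le\gamma_p\|M^{-1}\|.\tag{2.6}$$
The substitution $t\mapsto t^{p-1}$ in (1.5) gives $\mu_p=\mu_{p'}$. By transposition we may therefore assume $p<2$. Let $x\ne0$ vanish outside $J$. We must prove $\|x\|\le\gamma_p\|M^{-1}\|\,\|(Mx)_J\|$. For $p=1$ this follows from Lemma 2.2.

Let $1<p<2$, and let $t\in(0,1)$ attain the maximum in (1.5). Put
$$\zeta=t^{p-1},\qquad s=\frac{\mu_p}t=\frac{\zeta-t}{t(1+t\zeta)}.$$
Let $A$ be the positive multiple of $M$ with $\|A^{-1}\|=s$, and use the notation of Lemma 2.3. From $y=A^{-1}w$ and $x=w+y$ we get
$$\|x\|\le(1+s)\|w\|,\qquad\|x+t^py\|\le\big(1+s(1+t^p)\big)\|w\|=t^{p-2}\|w\|.$$
In particular $w\ne0$. Inequality (2.3) with $\tau=t^p$ gives
$$a\le t^{2-2p}\big(\|f\|+t^p\|w\|\big)\|w\|^{p-1}.$$
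Inserting this in (2.4) and dividing by $\|w\|^{p-1}$, we find
$$(1-t/\zeta)\|w\|\le(1+\zeta^{-2})\|f\|.$$
Since $(1+s)/s=\zeta(1+t^2)/(\zeta-t)$, it follows that
$$\|x\|\le\frac{(1+t^2)(1+\zeta^2)}{(\zeta-t)^2}\,s\|f\|=\Big(1+\frac{(1+t\zeta)^2}{(\zeta-t)^2}\Big)s\|f\|=\gamma_p\|M^{-1}\|\,\|(Mx)_J\|.$$
This proves (2.6).

For every $\lambda\ge0$, the matrix $M+\lambda I$ is again nonsingular and $p$-accretive. By what was just proved, $\det(M_{JJ}+\lambda I)$ has no zero on $[0,\infty)$. It is positive for large $\lambda$, so $\det M_{JJ}>0$. Thus $M$ is a P-matrix, and Lemma 2.1(i) gives both bounds.

It remains to prove optimality. For $1<p<\infty$ and $k>0$, let
$$M=\begin{pmatrix}1&0\\0&k^{p-1}\end{pmatrix}(\mu_pI+S)\begin{pmatrix}1&0\\0&k\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
By the definition of $\mu_p$,
$$|(Sv)^T\varphi(v)|=\big||v_1|^{p-1}|v_2|-|v_2|^{p-1}|v_1|\big|\le\mu_p\|v\|^p.$$
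With $v=(u_1,ku_2)^T$ we have $(Mu)^T\varphi(u)=\mu_p\|v\|^p+(Sv)^T\varphi(v)\ge0$, so $M$ is $p$-accretive. Moreover $\beta(M)\ge1/M_{11}=1/\mu_p$, while
$$M^{-1}\to\operatorname{diag}\Big(\frac{\mu_p}{1+\mu_p^2},\,0\Big)\qquad\text{as }k\to\infty.$$
Hence $\beta(M)/\|M^{-1}\|\to\gamma_p$.

For $p=\infty$ take $M=\begin{pmatrix}1&1\\-k&k\end{pmatrix}$. Then $\beta(M)\ge1$ and $\|M^{-1}\|=(1+1/k)/2$. For $p=1$ take the transpose. □

The next theorem applies to every P-matrix. Only the reference matrix has to be accretive.

**THEOREM 2.6.** *Let $1\le p\le\infty$, let $M$ be a P-matrix, $\beta\ge\beta(M)$, and let $G$ be a reference matrix. Then for every $D$ and every $X$ in $R^n$ or $R^{n\times n}$,*
$$\|T_D(M)X\|\le\beta\,[X].$$

*Proof.* For a matrix $X$ we have $[Xu]\le[X]\,\|u\|$, so it suffices to treat vectors. The bound $\beta\|X\|$ is immediate. By Lemma 2.1(i), it remains to prove
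$$\|T_Jr\|\le c_p\,\beta\,\|r\|^{1/p}\|Fr\|^{1/p'}\tag{2.7}$$
for all $J$ and $r\ne0$.

Choose $\xi$ with $\|\xi\|_{p'}=1$ and $\xi^TT_Jr=\|T_Jr\|$, and put $g=T_J^T\xi$. Then $g$ vanishes outside $J$, $\|g\|_{p'}\le\beta$ and $(M^Tg)_J=\xi_J$. Consequently
$$\|(G^Tg)_J\|_{p'}\le L:=1+\beta\|M-G\|.$$
Let $v=G^{-1}r$. Since $Fr=Lv/\beta$, inequality (2.7) is the same as
$$g^Tr\le c_p\big(\beta\|r\|\big)^{1/p}\big(L\|v\|\big)^{1/p'}.\tag{2.8}$$

For $p=1$, this is Hölder's inequality. For $p=\infty$, Lemma 2.2 applied to $G^T$ gives $g^Tr=(G^Tg)^Tv\le2L\|v\|$. For $p=2$, the matrix $G$ is symmetric positive definite, so
$$(g^TGv)^2\le(g^TGg)(v^TGv)\le\beta L\,\|r\|\,\|v\|.$$

For the other values of $p$, let $s=\|r\|/\|v\|$. Apply Lemma 2.4 in the $p'$-norm to $A=G^T/s$ and $x=g$, noting that $\omega=|1-2/p|$ is the same for $p$ and $p'$. We obtain $g=y+w$ with
$$G^Ty=sw,\qquad\|w\|_{p'}\le\frac5\omega\Big(\frac Ls\Big)^{1/p'}\beta^{1/p}.$$
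Therefore
$$g^Tr=w^Tr+y^TGv=w^T(r+sv)\le2\|r\|\,\|w\|_{p'},$$
which is (2.8) with $c_p=10/\omega$. □

We can now prove the main result. The passage from $M$ to nearby matrices follows the Neumann series argument of [2].

**THEOREM 2.7.** *Let $1\le p\le\infty$, let $M$ be a P-matrix, $\beta\ge\beta(M)$, and let $G$ be a reference matrix. Define $[\cdot]$ by (1.2).*

(i) *For all $q,b\in R^n$,*
$$\|x(M,q)-x(M,b)\|\le\beta\,[q-b].$$

(ii) *Let $0\le\eta<1$ and $\alpha=\beta/(1-\eta)$. Each $A\in\mathcal M=\{A\mid\beta[A-M]\le\eta\}$ is a P-matrix with $\beta(A)\le\alpha$. For all $A,B\in\mathcal M$ and $q,b\in R^n$,*
$$\|x(A,q)-x(B,b)\|\le\alpha^2[(-b)_+]\,[A-B]+\alpha\,[q-b].$$

*Proof.* (i) Combine (2.1) for $A=B=M$ with Theorem 2.6.

(ii) Let $A\in\mathcal M$ and $E_D=T_D(M)(A-M)$. Theorem 2.6 gives $\|E_D\|\le\eta$. Hence
$$I-D+DA=(I-D+DM)(I+E_D)$$
is nonsingular for all $D$, and $A$ is a P-matrix. From $T_D(A)=(I+E_D)^{-1}T_D(M)$ we get
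$$\|T_D(A)X\|\le\alpha\,[X]\tag{2.9}$$
for all vectors and matrices $X$. Taking $X=I$ gives $\beta(A)\le\alpha$. By (2.1) and (2.9),
$$\|x(A,q)-x(B,b)\|\le\alpha\,[A-B]\,\|x(B,b)\|+\alpha\,[q-b].\tag{2.10}$$
Since $x(B,b_+)=0$, the case $A=B$, $q=b_+$ of (2.10) reads $\|x(B,b)\|\le\alpha[(-b)_+]$. Substituting this in (2.10) completes the proof. □

If $M$ itself is accretive, Theorem 2.5 removes $\beta(M)$ from these bounds.

**COROLLARY 2.8.** *Let $p\ne2$ and let $M$ be nonsingular and $p$-accretive. Then Theorem 2.7 holds with $G=M$ and $\beta=\gamma_p\|M^{-1}\|$. In particular, for all $q,r\in R^n$,*
$$\|x(M,q)-x(M,q+r)\|\le\min\Big\{\gamma_p\|M^{-1}\|\,\|r\|,\ \ c_p\big(\gamma_p\|M^{-1}\|\,\|r\|\big)^{1/p}\,\|M^{-1}r\|^{1/p'}\Big\}.$$

## 3. Relative and componentwise bounds for the LCP

In this section $x=x(M,q)$ and $y=x(M+\Delta M,q+\Delta q)$. The first result has the conclusion of [2, Theorem 3.1], but it restricts only $[\Delta M]$ and $[\Delta q]$.

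**THEOREM 3.1.** *Let $M$, $\beta$ and $G$ be as in Theorem 2.7, and let $(-q)_+\ne0$. Suppose that*
$$[\Delta M]\le\epsilon\|M\|,\qquad[\Delta q]\le\epsilon\|(-q)_+\|,\qquad\eta:=\epsilon\beta\|M\|<1.$$
*Then $M+\Delta M$ is a P-matrix and*
$$\frac{\|y-x\|}{\|x\|}\le\frac{2\epsilon}{1-\eta}\,\beta\|M\|.$$

*Proof.* Both $M$ and $M+\Delta M$ lie in $\mathcal M$, so (2.10) gives
$$\|y-x\|\le\alpha\big([\Delta M]\,\|x\|+[\Delta q]\big).$$
Feasibility of $x$ implies $(-q)_+\le|Mx|$. Hence $0<\|(-q)_+\|\le\|M\|\,\|x\|$, and the bound follows. □

Under the hypotheses of Corollary 2.8 we may take $\beta\|M\|=\gamma_p\kappa(M)$, where $\kappa(M)=\|M^{-1}\|\,\|M\|$. In [2] the ordinary condition number is identified as the sensitivity measure for M-matrices and, when $p=2$, for symmetric positive definite matrices. Up to the factor $\gamma_p$, it thus plays this role for all nonsingular $p$-accretive matrices with $p\ne2$.

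The bounds in [2] for H-matrices involve $\tilde M^{-1}$. In a weighted norm, $M^{-1}$ can be used instead. For $u>0$, let $\|x\|_u=\max_i|x_i|/u_i$, and use the same symbol for the induced matrix norm.

**THEOREM 3.2.** *Let $M$ be nonsingular and let $\tilde Mu\ge0$ for some $u>0$. Then $M$ is a P-matrix, and the following hold.*

(i) *If $2\|M^{-1}\Delta M\|_u\le\eta<1$, then $M+\Delta M$ is a P-matrix and*
$$\|y-x\|_u\le\frac2{1-\eta}\,\|M^{-1}(\Delta Mx+\Delta q)\|_u.$$

(ii) *Let $(-q)_+\ne0$, $|\Delta M|\le\epsilon|M|$ and $|\Delta q|\le\epsilon(-q)_+$. If $\eta:=2\epsilon\,\||M^{-1}||M|\|_u<1$, then $M+\Delta M$ is a P-matrix and*
$$\frac{\|y-x\|_u}{\|x\|_u}\le\frac{4\epsilon}{1-\eta}\,\||M^{-1}||M|\|_u.$$

*Proof.* With $U=\operatorname{diag}(u)$, the solutions of LCP$(U^{-1}MU,U^{-1}q)$ are those of LCP$(M,q)$ multiplied by $U^{-1}$. We may therefore assume $u=e$. Then $M$ is $\infty$-accretive by (1.1), and it is a P-matrix by Theorem 2.5.

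For $p=\infty$, $G=M$ and $\beta=2\|M^{-1}\|$, we have $\beta[X]=2\|M^{-1}X\|$. Thus $M+\Delta M\in\mathcal M$ in (i). By (2.1),
$$x-y=T_D(M+\Delta M)(\Delta Mx+\Delta q),$$
and (2.9) gives (i).

In (ii), the hypothesis of (i) holds. Also $(-q)_+\le|M|x$, so
$$|M^{-1}(\Delta Mx+\Delta q)|\le2\epsilon|M^{-1}||M|x.$$
Now apply (i). □

Theorem 3.2 covers every H-matrix with positive diagonal, with $u=\tilde M^{-1}e$. It also allows $\tilde M$ to be singular.

**Example 3.1** For $k\ge1$ and $\delta\ge0$, let
$$M=\begin{pmatrix}1+\delta&1\\-k&k\end{pmatrix}.$$
Here $\tilde Me\ge0$ and $\|M^{-1}\|_\infty=(k+1+\delta)/(k(2+\delta))\le1$. By Theorem 3.2, $x(M,\cdot)$ is $2$-Lipschitz in $\|\cdot\|_\infty$. In contrast, $\|\tilde M^{-1}\|_\infty\ge1/\delta$ for $\delta>0$, and $\tilde M$ is singular for $\delta=0$.

## 4. Sharpness of the bounds

The smallest value of $\|Fr\|/\|r\|$ over $r\ne0$ is $(\|M-G\|+\beta^{-1})/\|G\|$. For $p>1$, Theorem 2.7 therefore gains a large factor in some directions when $\beta\|M\|$ is large and $\|M-G\|$ is small relative to $\|M\|$. The following example shows that the gain has the right order.

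**Example 4.1** Let $n=m+1$ and
$$M=\begin{pmatrix}2m&-e^T\\-e&I\end{pmatrix}.$$
This is a symmetric M-matrix with $M^{-1}e=(1+\frac1m,2+\frac1m,\dots,2+\frac1m)^T$. Hence $\|M^{-1}\|_1=\|M^{-1}\|_\infty\le3$, and $1\le\beta(M)=\|M^{-1}\|\le3$ for every $p$. By (1.1), $G=M$ is a reference matrix for every $p$.

Take $\beta=\beta(M)$, $r=Me_1$ and $J=\{2,\dots,n\}$. Then $2m\le\|r\|\le3m$ and $\|Fr\|=1/\beta$. By Lemma 2.1(ii), there is a $q$ with
$$\|x(M,q)-x(M,q+r)\|=\|T_Jr\|=m^{1/p}.$$
The bound in Lemma 1.1(i) is at least $2m$, whereas (1.3) is at most $c_p(9m)^{1/p}$.

A bound $c\,\beta\|r\|^{1-\theta}\|Fr\|^\theta$ with $\theta>1/p'$ and $c$ independent of the data would be $O(m^{1-\theta})=o(m^{1/p})$, and hence false. So the exponent in (1.2) is optimal.

The set $\mathcal M$ grows correspondingly. Since $[re_1^T]=[r]$, it contains matrices $M+\tau re_1^T$ whose distance from $M$ is of order $m^{1/p'}$ times the radius $\eta/\beta(M)$ allowed in Lemma 1.1(ii).

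**Remark** Let $p>1$, $p\ne2$, and suppose that (2.7) always holds with a constant $c$ in place of $c_p$. For nonsingular $p$-accretive $M$, the choice $G=M$, $\beta=\beta(M)$ gives $\beta(M)\le c^{p'}\|M^{-1}\|$. Theorem 2.5 then forces $c\ge\gamma_p^{1/p'}$. Thus $c_\infty=2$ is optimal. As $p\to2$, we have $\mu_p=O(|p-2|)$ and $|p-2|^{2/p'-1}\to1$, so the growth of $c_p$ like $1/|p-2|$ is unavoidable.

**Example 4.2** Let $M=I+kS$ with $k\ge1$ and $S$ as in the proof of Theorem 2.5. Then $\|M^{-1}\|\le(1+k)/(1+k^2)$ and $\beta(M)=1$ for every $p$. This matrix is $2$-accretive, so letting $k\to\infty$ shows that Theorem 2.5 has no counterpart for $p=2$.

The sets $J=\{1\}$ and $J=\{2\}$ give $\max_J\|T_Jr\|\ge\|r\|/2$ for every $r$. By Lemma 2.1(ii), no bound for this matrix that is uniform in $q$ improves Lemma 1.1(i) by more than a factor two in any direction. In particular, (2.7) with $G=M$ is false for $p>1$ and large $k$. Hence the accretivity of the reference matrix cannot be omitted for $p>1$, nor can its symmetry for $p=2$.

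## 5. Final remark

Theorem 2.7 extends the perturbation theorem of [2] for every P-matrix, with an exponent that cannot be improved. Given upper bounds for $\beta(M)$ and $\|M-G\|$, evaluating the new bound for a change in $q$ costs one linear system with $G$. There is no gain for $p=1$, and Example 4.2 shows that some P-matrices admit no substantial gain for any $p$. For nonsingular $p$-accretive matrices with $p\ne2$, Theorem 2.5 compares $\beta(M)$ with $\|M^{-1}\|$ by the exact factor $\gamma_p$. We have not determined the best value of $c_p$ for $p\ne1,2,\infty$. It lies between $\gamma_p^{1/p'}$ and $10p/|p-2|$.
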